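# A Short Proof of the Qi–Tseng Theorem on Piecewise Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise smooth (PS) function is a continuous selection from finitely many continuously differentiable functions. Extending a result of Rockafellar, Qi and Tseng proved that a PS function is strictly differentiable at a point if it is smooth on a dense set that meets every small ball about the point in a connected set. Moreover, all pieces of a minimal local representation then have the same gradient at that point. We give a short, self-contained proof. If two pieces had different gradients, one partial derivative of the function would omit a value. It would then stay on one side of that value, and the pieces on the other side would be redundant. The only tools are the intermediate value theorem and the mean value theorem.

**Key Words.** Piecewise smooth function, strict differentiability, minimal local representation, intermediate value theorem.

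**AMS Subject Classification.** 26A27, 26B05, 49J52

## 1 Introduction

Many nonsmooth functions in optimization, such as the 1-norm and the maximum of finitely many smooth functions, are **piecewise smooth (PS)**; see Definition 1 and [4]. Others, such as the Euclidean norm on $\mathbf R^n$ with $n\ge2$, are not. The reason was found by Rockafellar [3]: a PS function of two or more variables cannot have an isolated nonsmooth point. See [5, Remark 5.4] for a recent use of this fact.

Qi and Tseng [2, Theorem 2(c)] replaced the complement of a point by any dense set of smooth points that is locally connected around the point. This is the main theorem of their paper, and it separates their almost smooth functions from PS functions. They gave two proofs. The first decomposes a neighborhood according to the active pieces and shows that an associated graph is connected. The second [2, Section 5], which follows Rockafellar and is the simplest earlier proof we know, studies the set limit of the gradient images of shrinking balls. Both rest on two structural results of Scholtes and Rockafellar, recalled in Theorem 1(a),(b) below.

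Our contribution is a proof that needs neither structural result, and no decomposition, graph, or set limit. It works with one partial derivative on one ball and contradicts the minimality of the representation directly. We also give short proofs of the two auxiliary parts of [2, Theorem 2], so that the whole theorem is covered. No result from the references is used in any proof.

Several ideas come from earlier work. Playing connectedness against the finiteness of the set of pieces is the idea of [3] and [2]. The pigeonhole argument for (6) below is the standard way to compute directional derivatives of PS functions [4, Section 4.1]. Lemma 1 is a form of the known fact that a continuous selection of finitely many Lipschitz functions on a convex set is Lipschitz; see Hager [1] and [4, Section 4.1].

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf B_\varepsilon(\bar x)$ is the open ball of radius $\varepsilon$ about $\bar x$, and $F_f$ is the set of points where $f$ is Fréchet differentiable. We call $f$ **smooth on** a set $X$ if $X\subseteq F_f$ and the restriction of $\nabla f$ to $X$ is continuous. **Connected** has its usual topological meaning, which includes the path-connected sets used in [2].

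A function $f$ is **strictly differentiable** at $\bar x$ if there is $g\in\mathbf R^n$ with
$$
f(x)-f(y)-g^T(x-y)=o(\|x-y\|)\quad\text{as } x,y\to\bar x. \tag{1}
$$
Taking $y=\bar x$ gives $g=\nabla f(\bar x)$. A Lipschitz constant for $f(x)-g^Tx$ on a ball bounds $\|\nabla f-g\|$ there, so (1) implies
$$
\bar x\in F_f\quad\text{and}\quad \nabla f(x)\to\nabla f(\bar x)\ \text{ as } x\to\bar x,\ x\in F_f. \tag{2}
$$
Qi and Tseng work with (2). We prove (1) whenever strict differentiability is a conclusion and use only (2) when it is a hypothesis. The results therefore hold under either definition.

## 2 Piecewise Smooth Functions

We first fix the terminology, which is that of [2, 3].

**Definition 1** *Let $O\subseteq\mathbf R^n$ be nonempty and open. A finite family $\{f_i\}_{i\in I}$ of smooth functions on $O$ **represents** $f:O\to\mathbf R$ on a set $D\subseteq O$ if*
$$
f(x)\in\{f_i(x):i\in I\}\quad\forall x\in D.
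$$
*A continuous function $f$ is **PS** on $O$ if some such family represents it on $O$.*

**Definition 2** *A family that represents $f$ on some ball about $\bar x\in O$ is a **local representation** at $\bar x$. It is **minimal** if it loses this property when any member is deleted.*

Deleting members one at a time shows that a PS function has a minimal local representation at every point. The following earlier results [3, 4] are quoted from [2, Theorem 1] for comparison only.

**Theorem 1 (Scholtes, Rockafellar)** *Let $f$ be PS on $O$, with minimal local representation $\{f_i\}_{i\in I}$ at $\bar x$.*

- *(a) Each $f_i$ coincides with $f$ on an open set whose closure contains $\bar x$.*
- *(b) If $\bar x\in F_f$, then some $f_i$ has the same value and gradient as $f$ at $\bar x$.*
- *(c) If $n\ge2$ and $f$ is smooth on $O\setminus\{\bar x\}$, then $f$ is smooth on $O$, and every $\nabla f_i(\bar x)$ equals $\nabla f(\bar x)$.*

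Our only preparation is the next lemma.

**Lemma 1** *Let $f$ be PS on $O$, with local representation $\{f_i\}_{i\in I}$ at $\bar x$. If $\nabla f_i(\bar x)=g$ for all $i\in I$, then $f$ is strictly differentiable at $\bar x$ with gradient $g$.*

**Proof.** Subtracting $g^Tx$ from all the functions, we may assume $g=0$. Given $\delta>0$, take a ball about $\bar x$ on which the family represents $f$ and $\|\nabla f_i\|\le\delta$ for all $i\in I$. Let $S$ be the segment joining two points $x,y$ of this ball. The interval $f(S)$ is covered by the intervals $f_i(S)$, each of length at most $\delta\|x-y\|$ by the mean value theorem. Hence $|f(x)-f(y)|\le |I|\,\delta\|x-y\|$, which proves (1). $\square$

We now state the theorem of Qi and Tseng. In [2], part (c) also assumes $n\ge2$ and $\bar x\notin X$, but neither assumption is needed. The three parts are proved independently of one another.

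**Theorem 2 (Qi and Tseng)** *Let $f$ be PS on a nonempty open set $O\subseteq\mathbf R^n$, with minimal local representation $\{f_i\}_{i\in I}$ at $\bar x\in O$. Write $I(x):=\{i\in I:f_i(x)=f(x)\}$.*

- *(a) Suppose this family represents $f$ on an open set $D\subseteq O$. Then there are open, possibly empty, sets $O_J\subseteq D$, indexed by the nonempty $J\subseteq I$, such that $I(x)=J$ for all $x\in O_J$ and $\bigcup_J\operatorname{cl}O_J=\operatorname{cl}D$.*
- *(b) Suppose $\bar x\in F_f$. Then strict differentiability of $f$ at $\bar x$ is equivalent to*
$$
\nabla f_i(\bar x)=\nabla f(\bar x)\quad\forall i\in I. \tag{3}
$$
- *(c) Suppose $f$ is smooth on a dense subset $X$ of $O$, and*
$$
X\cap\mathbf B_\varepsilon(\bar x)\ \text{ is connected for all sufficiently small }\varepsilon>0. \tag{4}
$$
*Then $f$ is strictly differentiable at $\bar x$, and (3) holds.*

**Proof.** (a) Let $O_J$ be the interior of $\{x\in D:I(x)=J\}$. In any nonempty open $V\subseteq D$, choose $x$ with $|I(x)|$ least. For $y\in V$ near $x$, continuity gives $I(y)\subseteq I(x)$, hence $I(y)=I(x)$. Thus $x\in O_{I(x)}$. The finitely many sets $O_J$ therefore have dense union in $D$, as required.

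(b) Lemma 1 shows that (3) is sufficient. Conversely, assume (2), fix $i\in I$, and let $B$ be an open ball about $\bar x$ on which the family represents $f$. On the open set
$$
U_i:=\{x\in B: f(x)\ne f_j(x)\ \ \forall j\in I\setminus\{i\}\}
$$
we have $f=f_i$, hence $\nabla f=\nabla f_i$. Also $\bar x\in\operatorname{cl}U_i$, since otherwise $f_i$ could be deleted. Letting $x\to\bar x$ in $U_i$ gives (3).

(c) By Lemma 1, it suffices to show that the gradients $\nabla f_i(\bar x)$, $i\in I$, coincide. Suppose they differ in some coordinate. Let $e$ be the corresponding unit vector, and let a prime denote the partial derivative along $e$.

Choose $c$ between the least and the greatest of the numbers $f_i'(\bar x)$ and equal to none of them. Then $I$ splits into nonempty sets $I_-$ and $I_+$ such that, on a small open ball $B$ about $\bar x$,
$$
f_i'<c\quad\forall i\in I_-,\qquad f_i'>c\quad\forall i\in I_+. \tag{5}
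$$
Take $B$ small enough that the family represents $f$ on $B$ and $X\cap B$ is connected.

Let $x\in X\cap B$. Since $I$ is finite, some $i\in I$ satisfies $f(x+e/k)=f_i(x+e/k)$ for infinitely many positive integers $k$. Passing to the limit, first in these equalities and then in the difference quotients, gives
$$
f(x)=f_i(x),\qquad f'(x)=f_i'(x). \tag{6}
$$
By (5) and (6), the continuous function $f'$ omits the value $c$ on the connected set $X\cap B$. So it stays on one side of $c$, say $f'<c$; the other case is symmetric. The index $i$ in (6) then always lies in $I_-$. Hence the continuous function
$$
\prod_{i\in I_-}(f-f_i)
$$
vanishes on $X\cap B$ and, by density, on $B$. Thus $\{f_i\}_{i\in I_-}$ represents $f$ on $B$, contradicting minimality. $\square$

The proof of (c) saves work in three places compared with [2, Section 5].

First, the index in (6) is allowed to depend on the direction $e$. Finding one index that serves all directions is the content of Theorem 1(b), and that step is never needed. Second, the threshold $c$ identifies the redundant pieces on a single ball. There is no need to show that the sets $\nabla f(X\cap\mathbf B_\varepsilon(\bar x))$ converge to a point, or to identify that point through Theorem 1(a). Third, Lemma 1 yields differentiability and strict differentiability together. In [2] these are separate steps, and the second uses Theorem 1(b) again.

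The following variant of [2, Example 2] shows where connectedness and density enter.

**Example 1** Let $f(x_1,x_2)=|x_1|$, with pieces $\pm x_1$, and take $\bar x=0$, $e=(1,0)$, $c=0$. The set $X=\{x:x_1\ne0\}$ is dense but violates (4), and $f'$ takes values on both sides of $c$ on it. The set $X=\{x:x_1<0\}$ satisfies (4) but is not dense. Here the piece $-x_1$ represents $f$ on $X$, but on no ball about $\bar x$.

The global form of the theorem [2, Corollary 1] now follows.

**Corollary 1** *Let $f$ be PS on $O$ and smooth on a dense subset $X$ of $O$. If (4) holds at every $\bar x\in O\setminus X$, then $f$ is smooth on $O$.*

**Proof.** At points outside $X$, Theorem 2(c) gives strict differentiability. At $\bar x\in X$, take a minimal local representation and the open sets $U_i$ from the proof of Theorem 2(b). By density we may let $x\to\bar x$ in $U_i\cap X$. This gives (3), so Lemma 1 applies. Thus (2) holds at every point of $O$, which means that $\nabla f$ exists and is continuous on $O$. $\square$

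For $n\ge2$ a punctured ball is connected, so the choice $X=O\setminus\{\bar x\}$ in Corollary 1 and Theorem 2(c) recovers Rockafellar's Theorem 1(c).

## 3 Almost Smooth Functions

We close with the application that motivated Theorem 2(c). Let $X_f$ be the set of smooth points of $f$, that is, the points near which $\nabla f$ exists and at which it is continuous.

**Definition 3** ([2]) *A locally Lipschitzian function $f:O\to\mathbf R$ is **weakly almost smooth** if every sufficiently small ball about each point of $O\setminus X_f$ meets $X_f$ in a nonempty connected set.*

**Corollary 2** ([2]) *A function that is both weakly almost smooth and PS on $O$ is smooth on $O$.*

**Proof.** The set $X=X_f$ is dense and satisfies (4) at each point of $O\setminus X$. Apply Corollary 1. $\square$

**Example 2** The $p$-norm on $\mathbf R^n$, with $1<p<\infty$ and $n\ge2$, and the Fischer–Burmeister function $\sqrt{a^2+b^2}-a-b$ on $\mathbf R^2$ are Lipschitzian and smooth away from the origin. Hence they are weakly almost smooth. Neither is differentiable at the origin, so neither is PS on any neighborhood of it.
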